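# The Relaxation Time of Blocked Gibbs Sampling for Uniformly Distributed DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler of Goudie and Mukherjee (2016) explores directed acyclic graphs (DAGs) on $p$ nodes, with in-degree at most $\kappa$, by redrawing the parent sets of $q$ random nodes at once. We determine how much this blocking achieves when the target is the uniform prior, so that there are no data and acyclicity is the only source of dependence. For all $1\le\kappa\le p-1$ and $q\le(1-\varepsilon)p$, the relaxation time is of order $\kappa^2p/q$, with constants depending only on $\varepsilon>0$. The lower bound extends to mixtures of such block sizes and to arbitrary reversible moves within uniformly chosen blocks. For fixed $\kappa$, no reversible sampler for this target that changes $q$ parent sets per step is faster by more than a constant factor. The factor $\kappa^2$ comes entirely from the node labels. Under any modular prior that weights parent sets by size and allows the empty set, every label-invariant statistic has lag-$t$ autocorrelation at most $(1-q/p)^t$, which is the bound for independent parent sets.

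**Keywords:** DAGs, Gibbs sampling, blocking, relaxation time, lower bounds, Poincaré inequalities

## 1. Introduction

We study the speed of Markov chain Monte Carlo on the space of DAGs. In Bayesian structure learning the target distribution is usually a product of one factor for each node's parent set, restricted to acyclic graphs. Without that restriction the parent sets would be independent, and redrawing $q$ of the $p$ sets per step would give a relaxation time of exactly $p/q$. We ask what acyclicity adds to this, and how much of the addition can be removed by enlarging the blocks.

The classical samplers change one edge at a time (Madigan and York, 1995; Melançon et al., 2001). Later samplers redraw whole parent sets (Grzegorczyk and Husmeier, 2008). Goudie and Mukherjee (2016) draw the parent sets of a uniformly chosen block of $q$ nodes from their joint conditional distribution. They prove asymptotic convergence and experiment with a uniform prior and $\kappa=q=3$. They suggest random block sizes and Metropolis steps within blocks as possible improvements, and Nikzad and Koivisto (2026) develop moves of the latter kind. The evidence on the speed of these block samplers is empirical. Zhou and Chang (2023) prove polynomial mixing bounds for a different sampler, on equivalence classes, under assumptions that make the posterior concentrate. For general targets, Lee (2024) shows that random blocks of size $q$ gain at least a factor of order $q$ over single-site updates, which leaves room for much larger gains. We know of no published work that determines the order of the relaxation time of the blocked DAG sampler.

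In this paper we determine that order for the uniform prior, jointly in $p$, $\kappa$ and $q\le(1-\varepsilon)p$. It is $\kappa^2p/q$. Acyclicity thus costs a factor $\kappa^2$, and this cost remains even when a block contains 99% of the nodes. The prior itself can be sampled directly (Kuipers and Moffa, 2015; Talvitie et al., 2019). Its role here is to separate the effect of acyclicity from that of the likelihood. The main tool for the upper bound is an Efron–Stein inequality, with constant one, for label-invariant functions of a random DAG.

## 2. Notation and Model

Let $V=[p]=\{1,\dots,p\}$, and specify a DAG $G$ by its parent sets $\mathrm{pa}_1,\dots,\mathrm{pa}_p$. Each node counts as its own descendant, and $a_v$ is the number of non-descendants of $v$. An *exchangeable modular prior* is a distribution on DAGs of the form
$$\pi(G)\propto\prod_{v\in V}\omega_{|\mathrm{pa}_v|},\qquad \omega_0>0,\quad \omega_j\ge0 .$$
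The *uniform prior* with maximum in-degree $\kappa\ge1$ has $\omega_j=1$ for $j\le\kappa$ and $\omega_j=0$ otherwise. The total weight of the subsets of a $t$-element set is $B_t=\sum_j\binom tj\omega_j$.

For $W\subseteq V$, let $E_W$ be conditional expectation given the parent sets outside $W$. Put
$$D_v=I-E_{v},\qquad \mathcal E(f)=\sum_{v}\mathbb E(D_vf)^2,\qquad L_q=\binom pq^{-1}\sum_{|W|=q}(I-E_W).$$
The blocked Gibbs sampler has transition operator $I-L_q$, which is positive semidefinite on $L^2(\pi)$. It is irreducible, because every graph can reach the empty graph. Hence $L_q$ is invertible on functions of mean zero.

The *relaxation time* of a $\pi$-reversible chain $P$ is the maximum of $\operatorname{Var}(f)/\langle f,(I-P)f\rangle$ over non-constant $f$. We write $\tau_q$ for that of $I-L_q$. The largest integrated autocorrelation time of any statistic is then $2\tau_q-1$.

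A *block sampler* draws a size $q\geq1$ from a fixed distribution and a uniform block $W$ of that size, independently of the current graph. It then applies any $\pi$-reversible kernel $P_W$ that changes only the parent sets in $W$. A function is *label-invariant* if it is unchanged when the nodes are relabelled. The letter $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change from line to line.

## 3. The Effect of Blocking

In this section we state the results and reduce them to the smallest and the largest blocks.

### 3.1 Main Results

**Theorem 1** *Let $\pi$ be the uniform prior, with $1\le\kappa\le p-1$.*

*(a) For $1\le q\le p$, we have $\tau_q\le C\kappa^2p/q$.*

*(b) For each $\varepsilon\in(0,1/2]$ there is $c_\varepsilon>0$ such that every block sampler with block sizes at most $(1-\varepsilon)p$ and mean block size $\bar q$ has relaxation time at least $c_\varepsilon\kappa^2p/\bar q$. In particular, $\tau_q\ge c_\varepsilon\kappa^2p/q$ for $q\le(1-\varepsilon)p$.*

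*(c) Every $\pi$-reversible chain that, at stationarity, changes at most $\bar q$ parent sets per step on average has relaxation time at least $p/(4\bar q)$.*

**Theorem 2** *Let $\pi$ be any exchangeable modular prior, and let $G_0,G_1,\dots$ be the stationary blocked Gibbs sampler with block size $q$. Every non-constant label-invariant function $f$ satisfies*
$$\operatorname{Corr}\big(f(G_0),f(G_t)\big)\le(1-q/p)^t .$$

Theorem 2 covers statistics such as the number of edges, the number of v-structures and the length of the longest path.

### 3.2 Comparing Block Sizes

The following lemma is an operator form of the speed-up theorem of Lee (2024). It carries upper bounds from small blocks to large ones, and lower bounds from large blocks to small ones.

**Lemma 3** *On functions of mean zero, the operators $\frac{q}{p-q}(L_q^{-1}-I)$, for $1\le q\le p-1$, are non-increasing in $q$ in the positive semidefinite order.*

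**Proof** See Appendix A. ■

In particular, for $1\le q\le p$,
$$L_q^{-1}\preceq I+\frac{p-q}{q(p-1)}\,(L_1^{-1}-I).\tag{1}$$

## 4. Upper Bounds

By (1), it suffices to treat single-node updates. We consider label-invariant functions first and then the remaining functions. The lemmas of this section hold for every $p\ge1$, and those on the uniform prior also allow $\kappa\ge p$.

### 4.1 Label-invariant Functions

Arrange the subsets of $V$ in colexicographic order, and give them consecutive intervals of the half-line, of length $\omega_{|S|}$ for the set $S$. The subsets of $[t]$ then occupy $[0,B_t)$. Let $S(r)$ be the set whose interval contains $r$.

Fix $k\le p$, parent sets $\mathrm{pa}_i\subseteq[i-1]$ of positive weight for $i\le k$, and $s\in[0,B_k)$. Let each node $v>k$ choose a point $r_v\in[s,B_p)$ and take $S(r_v)$ as its parent set. Let $\mu_{k,s}$ be the law of the resulting graph under Lebesgue measure conditioned on acyclicity, where a loop counts as a cycle. Thus $\mu_{0,0}=\pi$. The excluded points $[0,s)$ involve only subsets of $[k]$, so $\mu_{k,s}$ is invariant under permutations of $k+1,\dots,p$.

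**Lemma 4** *For any exchangeable modular prior, and any $f$ invariant under permutations of $k+1,\dots,p$,*
$$\operatorname{Var}_{\mu_{k,s}}(f)\le\sum_{v>k}\mu_{k,s}\big[(D_vf)^2\big],$$
*where $D_v$ is still defined by $\pi$. In particular, $\operatorname{Var}(f)\le\mathcal E(f)$ for label-invariant $f$.*

**Proof** See Appendix B. ■

The proof reveals parent sets in increasing order of their points. It is in the spirit of the martingale methods of Lu and Yau (1993) and Capitaine et al. (1997).

**Proof of Theorem 2** Each $L_q$ preserves the space of label-invariant functions of mean zero. On this space $L_1^{-1}\preceq pI$ by Lemma 4, so $L_q^{-1}\preceq(p/q)I$ by (1). The spectrum of $I-L_q$ on this space therefore lies in $[0,1-q/p]$. ■

### 4.2 A Random Listing of the Nodes

From now on $\pi$ is the uniform prior. Give the nodes independent marks $\xi_v$, uniform on $[0,1)$, and list the nodes one at a time as follows. An unlisted node $v$ is *available* once all its parents are listed. The positions of these parents in the list form a set $S$. The *time* $\theta(v)$ is $\xi_v$ plus the left endpoint of the interval of $S$. At each step we list the available node of smallest time, and we write $\theta_i$ for the time of the $i$th listed node.

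This construction has three properties.

- **(L1)** The list is a uniform permutation, independent of $(\theta_1,\dots,\theta_p)$, which is uniform on
$$\Theta=\{0\le\theta_1\le\dots\le\theta_p:\ \theta_i<B_{i-1}\text{ for all }i\}.$$
Indeed, up to null sets, the map from $(G,\xi)$ to the list and its times is a bijection that only permutes and translates the marks. The polytope $\Theta$ is that of Stanley and Pitman (2002).

- **(L2)** Given the first $k$ listed nodes and their times, the graph has law $\mu_{k,\theta_k}$ once those nodes are relabelled $1,\dots,k$. The only information about the other nodes is that none has a time below $\theta_k$.

- **(L3)** Fix a node $u$, and condition on all other parent sets and marks. Run the procedure without ever listing $u$. This run lists exactly the $a_u$ non-descendants of $u$, and the true run agrees with it until $u$ is listed. Since $\mathrm{pa}_u$ is a uniform admissible subset of the non-descendants, $\theta(u)$ is conditionally uniform on $[0,B_{a_u})$.

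Let $\ell_i<i$ be the position of the last parent of the $i$th listed node, with $\ell_i=0$ if it has no parents. This sequence is non-decreasing. For $0\le t\le p$ put
$$N_t=\#\{i:\ell_i\le t\}=\#\{i:\theta_i<B_t\},\qquad Q_t=N_t-t\ge0,\qquad\delta_t=1+t/\kappa .$$

**Lemma 5** *Under the uniform prior:*

*(i) $B_{t+y}\le e^{4y/\delta_t}B_t$ for $t,y\ge0$, and $B_{t-1}/B_t\le1-\min(\kappa,t)/(2t)$ for $t\ge1$;*

*(ii) $\mathbb E\,e^{\eta Q_t}\le\exp(6e^{\eta}\delta_t)$ for every $\eta>0$.*

**Proof** See Appendix C. ■

### 4.3 Functions That Depend on the Labels

The next lemma controls a function by its values on graphs in which node 1 has few descendants. The factor $\kappa^2$ enters here.

**Lemma 6** *Under the uniform prior, every function $f$ satisfies*
$$\mathbb Ef^2\le C\kappa^2\Big(\mathcal E(f)+\mathbb E\big[(B_{a_1}/B_p)f^2\big]\Big).$$

**Proof** See Appendix D. ■

**Proof of Theorem 1(a)** By (1), it suffices to show that every eigenvalue of $\sum_vD_v=pL_1$ on functions of mean zero is at least $1/(C\kappa^2)$. Lemma 4 covers label-invariant eigenfunctions. Any other eigenfunction is changed by some transposition of labels. The operator commutes with relabelling, so subtracting the transposed function gives an eigenfunction with the same eigenvalue. It is therefore enough to prove $\mathbb Ef^2\le C\kappa^2\mathcal E(f)$ when $f$ changes sign under exchange of the labels 1 and 2.

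Let $\mathcal I$ be the event that neither of these two nodes descends from the other. On $\mathcal I$, divide the nodes into three groups: the set $M$ of common non-descendants, the pair $\{1,2\}$, and the rest. Split the first and third groups into layers by repeatedly removing the roots of their induced subgraphs, as in Kuipers and Moffa (2017). Treat $\{1,2\}$ as a single layer between them.

The graphs with given layers form a Cartesian product. Nodes 1 and 2 choose any admissible subsets of $M$. Every other node chooses its parents in earlier layers, with at least one in the preceding layer if there is one. Each such product is invariant under exchange of 1 and 2, so $f$ has mean zero on it. Apply the Efron–Stein inequality (Efron and Stein, 1981) on each product. A conditional variance is at most the mean square about any other centre, so
$$\mathbb E[f^21_{\mathcal I}]\le\mathcal E(f).$$

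Now let $U$ be the set of non-descendants of node 2, and let $\mathcal J=\{1\in U\}$. By symmetry, $\mathbb Ef^2\le2\mathbb E[f^21_{\mathcal J}]$. On $\mathcal J$, let $a$ count the non-descendants of node 1 within $U$, and put $\chi=B_a/B_{|U|}$. Then $\chi1_{\mathcal J}=E_21_{\mathcal I}$, and so
$$\mathbb E[\chi f^21_{\mathcal J}]\le2\mathbb E(D_2f)^2+2\mathbb E[(E_2f)^21_{\mathcal I}]\le6\mathbb E(D_2f)^2+4\mathbb E[f^21_{\mathcal I}]\le10\,\mathcal E(f).$$

Given $U$ and the parent sets outside $U$, the subgraph on $U$ has the uniform prior. Apply Lemma 6 to this subgraph and average over the conditioning. Extra conditioning can only reduce expected conditional variances, and hence
$$\mathbb E[f^21_{\mathcal J}]\le C\kappa^2\big(\mathcal E(f)+\mathbb E[\chi f^21_{\mathcal J}]\big)\le C\kappa^2\mathcal E(f).\qquad■$$

## 5. Lower Bounds

When a positive fraction of the parent sets is held fixed, these sets determine the position of a typical node in the list to within about $p/\kappa$. One update can therefore move a node only about that far.

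**Lemma 7** *Under the uniform prior, if $2\le\kappa\le p-1$ and $1\le q\le(1-\varepsilon)p$, then $\tau_q\ge\kappa^2/C_\varepsilon$.*

**Proof** See Appendix E. ■

**Proof of Theorem 1(c)** At most one node has $a_v=0$, so $\pi(a_v=0)\le1/2$. Hence $\pi(\mathrm{pa}_v=S)\le\mathbb E[1/B_{a_v}]\le3/4$ for every $v$ and $S$. The variances of the indicators $1\{\mathrm{pa}_v=S\}$ therefore sum to at least $p/4$. Their Dirichlet forms sum to the expected number of changed parent sets, which is at most $\bar q$. ■

**Proof of Theorem 1(b)** Put $q_*=\lfloor(1-\varepsilon)p\rfloor\ge p/3$. Part (c) gives the result when $\kappa$ is bounded in terms of $\varepsilon$. By Lemma 7, we may therefore assume $\tau_{q_*}-1\ge\kappa^2/C_\varepsilon$. Let $f$ be a unit eigenfunction of $L_{q_*}$ with eigenvalue $1/\tau_{q_*}$. For $q\le q_*$, Lemma 3 gives
$$L_q^{-1}\succeq I+(q_*/q)(L_{q_*}^{-1}-I).$$
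Inversion reverses the order, so
$$\langle f,L_qf\rangle\le\frac{q}{q_*(\tau_{q_*}-1)}\le\frac{C_\varepsilon q}{\kappa^2p}.$$
Any kernel $P_W$ fixes $E_Wf$, and thus $\langle f,(I-P_W)f\rangle\le2\|(I-E_W)f\|^2$. Averaging over $W$ and $q$ bounds the Dirichlet form of $f$ by $C_\varepsilon\bar q/(\kappa^2p)$. ■

## 6. Discussion

Under the uniform prior with $\kappa=q=3$, the blocked sampler has relaxation time of order $p$. By Theorem 1(c), this order cannot be improved by a reversible method that changes a bounded number of parent sets. The single-edge Gibbs sampler has relaxation time at least $p(p-1)$, since it visits each edge indicator with the reciprocal probability. For fixed $\kappa$, passing from edges to parent sets thus gains at least a factor of order $p$.

Passing on to blocks of $q\le(1-\varepsilon)p$ nodes gains only a further factor of order $q$. For comparison, the two-stage update of Goudie and Mukherjee (2016) enumerates all DAGs on the block, of which there are at least $2^{q(q-1)/2}$. For this target, neither random block sizes in the same range nor Metropolis steps within blocks improve the order of the relaxation time, although the latter may make an iteration cheaper.

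Our results concern priors. They limit any guarantee that is to hold for all modular targets, but informative data can make blocking far more valuable, as in the four-node example of Goudie and Mukherjee (2016). Our constants are large and have not been optimised. We have not determined the sharp mixing time from a fixed starting graph, or the order of $\tau_q$ when $q/p\to1$. It also remains open whether blocks chosen according to the current graph can remove the factor $\kappa^2$.

## Appendix A. Proof of Lemma 3

Let $f$ have mean zero and let $q\le p-2$. For $|W|=q$, put $\varphi_W=(I-E_W)L_q^{-1}f$. Averaging over blocks gives
$$\operatorname{avg}\varphi_W=f,\qquad\operatorname{avg}\|\varphi_W\|^2=\langle f,L_q^{-1}f\rangle .$$
For $|W'|=q+1$, let $\Phi_{W'}$ be the average of $\varphi_W$ over $W\subset W'$. Then $\operatorname{avg}\Phi_{W'}=f$ and $E_{W'}\Phi_{W'}=0$. With $g=L_{q+1}^{-1}f$,
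$$\langle f,g\rangle=\operatorname{avg}\langle\Phi_{W'},(I-E_{W'})g\rangle\le\big(\operatorname{avg}\|\Phi_{W'}\|^2\big)^{1/2}\langle f,g\rangle^{1/2}.$$
Thus $\langle f,L_{q+1}^{-1}f\rangle\le\operatorname{avg}\|\Phi_{W'}\|^2$.

Consider the chain on $q$-sets that adds a uniform new element and then deletes a uniform element. It stays put with probability $1/(q+1)$. Otherwise it makes a step of the Bernoulli–Laplace chain, whose spectral gap is $p/(q(p-q))$ (Diaconis and Shahshahani, 1987). Its second eigenvalue is therefore
$$r=\frac{q(p-q-1)}{(q+1)(p-q)} .$$
For each fixed $G$, the variance of $\Phi_{W'}(G)$ over $W'$ is consequently at most $r$ times the variance of $\varphi_W(G)$ over $W$. Integrating over $G$ gives $L_{q+1}^{-1}-I\preceq r(L_q^{-1}-I)$. ■

## Appendix B. Proof of Lemma 4

Write $m=p-k$, and let $m!\,h_k(s)$ be the normalising volume of $\mu_{k,s}$. Set $h_p=1$ and $h_{p+1}=0$.

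If $m\ge1$, acyclicity forces the smallest of the points $r_v$ to lie below $B_k$. By symmetry we may assign it to node $k+1$. For every $\psi$ invariant under permutations of $k+1,\dots,p$, this gives
$$h_k(s)\,\mu_{k,s}[\psi]=\int_s^{B_k}h_{k+1}(r)\,\mu_{k+1,r}[\psi]\,dr,\tag{2}$$
where $\mathrm{pa}_{k+1}=S(r)$ inside the integral. In particular, $h_k'=-h_{k+1}$ on $[0,B_k)$, and $h_k(s)\to0$ as $s\uparrow B_k$.

Iterating (2) shows that $h_k(s)$ is the volume of $\{s\le\theta_{k+1}\le\dots\le\theta_p:\theta_i<B_{i-1}\}$. These sets are parallel sections of a convex set, so $h_k^{1/m}$ is concave by the Brunn–Minkowski inequality. Hence
$$\lambda:=\frac{h_{k+1}}{h_k}>0,\qquad\rho:=1-\frac{h_kh_{k+2}}{h_{k+1}^2}\in[1/m,1].$$

Define the following bounded functions of $s$:
$$\varphi=\mu_{k,s}[f],\qquad\gamma=\mu_{k+1,s}[E_{k+1}f],\qquad b=\varphi-\gamma,$$
$$\Psi=\varphi^2-b^2/\rho,\qquad J=\mu_{k,s}\Big[\sum_{v>k}(D_vf)^2-f^2\Big].$$
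The value of $\gamma$ does not depend on the parent set given to node $k+1$. When $m=0$, set $\Psi=f^2$. We prove by induction on $m$ that $J+\Psi\ge0$, which implies the lemma. The case $m=0$ is an equality.

Let $m\ge1$. A superscript $+$ denotes the corresponding quantity at level $k+1$, with the same $s$ and with $\mathrm{pa}_{k+1}=S(s)$. Put
$$z=\varphi^+-\gamma=\mu_{k+1,s}[D_{k+1}f].$$
By (2), the functions $\varphi,\gamma,J,\Psi$ are locally Lipschitz, and the derivative identities below hold almost everywhere.

First suppose $m\ge2$. Differentiating (2) at levels $k$ and $k+1$ gives
$$\varphi'=-\lambda(\varphi^+-\varphi),\qquad\gamma'=-\lambda(1-\rho)(\gamma^+-\gamma).$$
The second identity needs an explanation. Differentiation produces the mean of $E_{k+1}f$ with $\mathrm{pa}_{k+2}=S(s)$, whereas $\gamma^+$ is the mean of $E_{k+2}f$ with $\mathrm{pa}_{k+1}=S(s)$. Exchanging the labels $k+1$ and $k+2$ turns one into the other. This is valid because $f$ is invariant under the exchange, and because neither label occurs in $S(r)$ for $r\le s<B_k$.

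These identities and $h_j'=-h_{j+1}$ give
$$b'=\lambda\big(b-\rho z-(1-\rho)b^+\big),\qquad\rho'=\lambda(1-\rho)\big(\rho-(1-\rho)\rho^+\big).$$
Substitution yields
$$\frac{(\varphi^2)'}{\lambda}+(\varphi^+)^2-\varphi^2=(z-b)^2,$$
$$\frac{(b^2/\rho)'}{\lambda}+\frac{(b^+)^2}{\rho^+}-\frac{b^2}{\rho}=b^2-2bz+\rho^+\Big(\frac{b^+}{\rho^+}-\frac{(1-\rho)b}{\rho}\Big)^2 .$$
Subtracting, we obtain
$$\Psi'/\lambda+\Psi^+-\Psi\le z^2.\tag{3}$$
If $m=1$, then $\rho=1$ and $\gamma$ is constant. The same calculation without the terms in $b^+$ and $\rho^+$ gives (3) with equality.

By (3), $(h_k\Psi)'\le h_{k+1}(z^2-\Psi^+)$. By (2) and Jensen's inequality, $(h_kJ)'\le-h_{k+1}(J^++z^2)$. The induction hypothesis now gives
$$\big(h_k(J+\Psi)\big)'\le-h_{k+1}(J^++\Psi^+)\le0 .$$
So $h_k(J+\Psi)$ is non-increasing and tends to zero as $s\uparrow B_k$. It is therefore non-negative. ■

## Appendix C. Proof of Lemma 5

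(i) If $S$ is a uniform subset of $[t]$ of size at most $\kappa$, then $B_{t-1}/B_t=1-\mathbb E|S|/t$. Let $k=\min(\kappa,t)$. Since $\binom tj\le\binom t{k-j}$ for $j\le k/2$, we have $\mathbb E|S|\ge k/2$. This is the second claim.

Also $B_{t-1}/B_t\ge\max(1/2,\,1-\kappa/t)$, so $B_t/B_{t-1}\le e^{2\min(1,\kappa/t)}\le e^{4/\delta_t}$. The first claim follows because $\delta_t$ is increasing.

(ii) Suppose first that $\kappa\ge2$. We show that
$$\sum_{i\ge t}B_t/B_i\le6\delta_t .\tag{4}$$
For $\kappa=2$ this follows from $(i+1)(i+2)/4\le B_i\le(i+1)(i+2)/2$. For $\kappa\ge3$, part (i) gives
$$\frac{\max(i-1,\kappa)}{B_{i-1}}-\frac{\max(i,\kappa)}{B_i}\ge\frac{\kappa/2-1}{B_{i-1}}\ge\frac{\kappa}{6B_{i-1}},$$
and (4) follows by summation.

Take independent points, uniform on $[0,B_{i-1})$ for $i=1,\dots,p$, and sort them. The density of the result on $\Theta$ is proportional to the number of ways of assigning the sorted points to the intervals. This is a decreasing function on $\Theta$, as is $e^{\eta Q_t}$.

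The set $\Theta$ is closed under coordinatewise minima and maxima. Decreasing functions are therefore positively correlated under its uniform distribution, by the FKG inequality (Karlin and Rinott, 1980). It follows that $\mathbb Ee^{\eta Q_t}$ is at most its value for the independent points. By (4), that value is at most
$$\prod_{i\ge t}\big(1+(e^\eta-1)B_t/B_i\big)\le\exp(6e^\eta\delta_t).$$

For $\kappa=1$, Cayley's formula for forests gives $(p-j)!\,h_j(0)=(j+1)(p+1)^{p-j-1}$. Hence
$$\Pr(N_t=j)\le\frac{(t+1)^j}{j!}\cdot\frac{h_j(0)}{h_0(0)}\le(j+1)\frac{(t+1)^j}{j!}.$$
Since $j+1\le2^j$, summing gives $\mathbb Ee^{\eta N_t}\le\exp(2e^\eta\delta_t)$. ■

## Appendix D. Proof of Lemma 6

We symmetrise $f$, compare nodes with similar times, and chain these comparisons to the end of the list.

**(i) Symmetrisation.** Let $F_u(G)$ be the root mean square of $f(\sigma G)$ over relabellings $\sigma$ with $\sigma(u)=1$. Then $F_{\sigma(u)}(\sigma G)=F_u(G)$ for every relabelling $\sigma$, and
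$$\mathbb EF_u^2=\mathbb Ef^2,\qquad\mathbb E[B_{a_u}F_u^2]=\mathbb E[B_{a_1}f^2],\qquad\mathcal E(F_u)\le\mathcal E(f).$$
The last relation follows from the triangle inequality, since $\mathcal E$ is a weighted sum of squared differences. For the same reason, the label-invariant function $H=(\sum_uF_u^2)^{1/2}$ has $\mathcal E(H)\le p\,\mathcal E(f)$. By Lemma 4, $\operatorname{Var}H\le p\,\mathcal E(f)$. For any event $\mathcal A$ of probability at least $1/2$, we deduce that
$$p\,\mathbb Ef^2=\mathbb EH^2\le4\mathbb E[H^21_{\mathcal A}]+5\operatorname{Var}H\le4\mathbb E[H^21_{\mathcal A}]+5p\,\mathcal E(f).\tag{5}$$

**(ii) Comparing two nodes.** For $s\le\theta_p$, let $k$ be the number of times below $s$. Define $c(s)=\mu_{k+1,s}[F_{k+1}]$, where the first $k+1$ parent sets are $S(\theta_1),\dots,S(\theta_k),S(s)$. This depends only on $s$ and the times below it.

By (L2), $c(\theta(u))$ is the conditional mean of $F_u$ given the list and times up to and including $u$. The function $F_u$ is invariant under permutations of the unlisted nodes, so Lemma 4 gives
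$$\mathbb E\big(F_u-c(\theta(u))\big)^2\le\sum_{v\ne u}\mathbb E(D_vF_u)^2 .\tag{6}$$
Define
$$e_u=(D_uF_u)^2+\int_0^{\theta(u)}\frac{s}{\theta(u)^2}\big(E_uF_u-c(s)\big)^2ds .$$

Condition as in (L3), and write $B=B_{a_u}$. For $s\le\theta(u)$, the value $c(s)$ can be computed from the run without $u$. So $(E_uF_u-c(s))^2$ agrees there with a fixed function $\psi(s)$ on $[0,B)$. The conditional mean of the integral is
$$\frac1B\int_0^B(1-s/B)\,\psi(s)\,ds ,$$
which is at most the conditional mean of $\psi(\theta(u))$. Together with (6), this gives $\mathbb Ee_u\le3\mathcal E(f)$.

If $\theta(u)\le\theta(v)$, compare both $F_u$ and $F_v$ with $c(s)$, where $s$ has density $2s/\theta(u)^2$ on $[0,\theta(u)]$. The triangle and Cauchy–Schwarz inequalities give
$$|F_u-F_v|\le\sqrt3\,\frac{\theta(v)}{\theta(u)}\big(\sqrt{e_u}+\sqrt{e_v}\big).\tag{7}$$
This is a pointwise gradient bound of the type introduced by Hajłasz (1996).

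**(iii) A likely event.** Put $X_i=B_i/B_{\ell_i}$, and define $K$ by $\log K=24e^{11}$. Suppose $\ell_i=t=i-y$ and $X_i>K$. Lemma 5(i) gives $X_i^2\le e^{8y}$ and $y>6e^{11}\delta_t$. The latter implies $\delta_i\le2y$.

The event $\ell_i=t$ implies $Q_t\ge y$. For such $y$ it therefore has probability at most $e^{-10y}$, by Lemma 5(ii) with $\eta=11$. Thus
$$\mathbb E\sum_iX_i^21\{X_i>K\}\le\sum_{i\ge1}\ \sum_{y\ge\delta_i/2}e^{-2y}\le2\sum_{i\ge1}e^{-\delta_i}\le\kappa .$$
Also $\Pr(\theta_1<1/70)\le\mathbb EN_0/70\le6e/70<1/4$. Hence the event
$$\mathcal A=\Big\{\theta_1\ge1/70,\ \ \sum_iX_i^21\{X_i>K\}\le4\kappa\Big\}$$
has probability at least $1/2$. On $\mathcal A$ we have $\theta_i\ge B_{\ell_i}/70$ for all $i$.

**(iv) Chaining.** Work on $\mathcal A$, and identify nodes with their positions. Set $x_0=p$, $d_j=\lceil x_j/(2\kappa)\rceil$ and $x_{j+1}=x_j-d_j$, stopping at zero. The windows $I_j=(x_{j+1},x_j]$ partition $[p]$. Let $Y_j$ and $g_j$ be the root mean squares of $F_u$ and $\sqrt{e_u}$ over $I_j$. For $j\ge1$ put $b_j=g_j+g_{j-1}$. The sizes $d_j$ are non-increasing, so
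$$\sum_{j\ge1}d_jb_j^2\le4\sum_ue_u .$$

Let $i(j)=x_{j+1}+1$ and $R_j=\theta_{x_{j-1}}/\theta_{i(j)}$. We have $x_j\le2i(j)$ and $x_{j-1}\le8i(j)$, so $x_{j-1}-i(j)\le d_{j-1}+d_j\le5\delta_{i(j)}$. Lemma 5(i) then gives $R_j\le CX_{i(j)}$. Apply (7) and Minkowski's inequality on $I_j\times I_{j-1}$, and iterate, to obtain
$$Y_j\le Y_0+\sqrt3\sum_{k=1}^jR_kb_k .\tag{8}$$
We use (8) to bound $H^2=\sum_jd_jY_j^2$. Call $k$ *bad* if $X_{i(k)}>K$.

If $k$ is not bad, then $R_k\le C$. Since $x_{k+1}\le(1-1/(2\kappa))x_k$, we have $\sum_{k\le j}x_k^{-1/2}\le4\kappa x_j^{-1/2}$. Comparison with an integral gives $\sum_{j\ge k}d_jx_j^{-1/2}\le2x_k^{1/2}$. By Cauchy–Schwarz,
$$\sum_jd_j\Big(\sum_{k=1}^jb_k\Big)^2\le4\kappa\sum_jd_jx_j^{-1/2}\sum_{k=1}^jx_k^{1/2}b_k^2\le8\kappa\sum_kx_kb_k^2\le16\kappa^2\sum_kd_kb_k^2 .$$

For the bad indices, Cauchy–Schwarz, the bound $x_k/d_k\le2\kappa$ and the definition of $\mathcal A$ give
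$$\sum_jd_j\Big(\sum_{\text{bad }k\le j}R_kb_k\Big)^2\le\Big(\sum_{\text{bad }k}\frac{R_k^2x_k}{d_k}\Big)\sum_kd_kb_k^2\le C\kappa^2\sum_kd_kb_k^2 .$$

Finally, every $u\in I_0$ has $a_u\ge x_1$. Since $d_0\le\frac32\delta_{x_1}$, Lemma 5(i) gives $B_p/B_{x_1}\le e^6$. Hence $pY_0^2\le C\kappa\sum_u(B_{a_u}/B_p)F_u^2$.

The three estimates show that, on $\mathcal A$,
$$H^2\le C\kappa^2\sum_u\big(e_u+(B_{a_u}/B_p)F_u^2\big).$$
Taking expectations and using (5) proves the lemma. ■

## Appendix E. Proof of Lemma 7

**(i) Set-up.** Here we modify the listing: available nodes are ranked first by the position of their last parent and then by their mark. Let $\nu_t=\#\{i:\ell_i=t\}$. A graph together with a compatible list has probability proportional to $\prod_t1/\nu_t!$.

Consequently $\ell$ has probability proportional to $\prod_t(B_t-B_{t-1})^{\nu_t}/\nu_t!$, where $B_{-1}=0$. This is also its law under (L1), so Lemma 5 still applies. The list is again a uniform permutation. Given $\ell$, the parent sets, written as sets of positions, are independent and uniform among the admissible sets with the prescribed maxima.

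Put $\beta=\kappa/(4p)$. Let $\Pi$ be a set of pairs $(u,v)$ of positions with $u\le\ell_v$. Repeated use of Lemma 5(i), with $\kappa-1\geq\kappa/2$ in place of $\kappa$, gives
$$\Pr(\Pi\text{ contains no edge}\mid\ell)\le e^{-\beta|\Pi|}.\tag{9}$$
Since $\beta\delta_p\le1/2$, Lemma 5(ii) and Jensen's inequality give the first bound below. The second follows from it, because $v-\ell_v\ge y$ implies $Q_{v-y}\ge y$:
$$\mathbb Ee^{\beta Q_t}\le C,\qquad\mathbb Ee^{\beta(v-\ell_v)/2}\le C.\tag{10}$$

Let $G\sim\pi$, and obtain $G'$ by one Gibbs step with block $W$. List the two graphs using independent marks. Their joint law with $W$ is symmetric. We identify nodes with their positions in the list of $G$. The set $Z=V\setminus W$ of fixed nodes is then uniform among the sets of its size, which is at least $\varepsilon p$. It is independent of the graph on positions.

Fix $x\in[p-1]$. Let $S$ be the first $x$ nodes in the list of $G'$, and put $T=[x]\setminus S$. For $X\subseteq[x]$ define
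$$A(X)=\sum_{u\in X}(x+1-u)\ge|X|^2/2 .$$
We will prove that
$$\mathbb EA(T)\le C_\varepsilon/\beta^2.\tag{11}$$
The key fact is that $G$ has no edge from outside $S$ into $S\cap Z$, because the nodes of $Z$ have the same parents in both graphs.

**(ii) A union bound.** For $u\le x$ and $v>N_x$, put
$$n_u=|Z\cap(N_{u-1},x]|,\qquad m_v=|Z\cap(N_x,\ell_v]| .$$
For $X\subseteq[x]$ and $Y\subseteq Z\cap(N_x,p]$, let $\Pi(X,Y)$ consist of the pairs $(u,v)$ with $u\le\ell_v$ in the three disjoint families
$$X\times\big((Z\cap[x])\setminus X\big),\qquad X\times Y,\qquad\big((Z\cap(N_x,p])\setminus Y\big)\times Y .$$
The first family contributes at least $\sum_Xn_u-|X||X\cap Z|$ pairs, the second exactly $|X||Y|$, and the third at least $\sum_Ym_v-|Y|^2$. Keeping half of the first and third contributions gives
$$|\Pi(X,Y)|\ge\tfrac12\Big(\sum_Xn_u+\sum_Ym_v\Big)-\Delta(X,Y),$$
where $\Delta(X,Y)=\frac12|X||X\cap Z|+\frac12|Y|^2-|X||Y|$.

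Call $(X,Y)$ *free* if $\Pi(X,Y)$ contains no edge of $G$. With $\eta=\varepsilon/8$, set
$$M=\sum_{(X,Y)\text{ free}}\exp\big(\eta\beta A(X)-\beta\Delta(X,Y)\big)\ge1 .$$
By (9) and the inequality $1+y\le e^y$, we have $\mathbb E[M\mid\ell,Z]\le e^\Lambda$, where
$$\Lambda=\sum_{u\le x}e^{\eta\beta(x+1-u)-\beta n_u/2}+\sum_{v>N_x}e^{-\beta m_v/2}.$$

Sampling without replacement gives exponential moments no larger than sampling with replacement (Hoeffding, 1963, Theorem 4). For an interval $I$ determined by $\ell$, it follows that
$$\mathbb E\big[e^{-\beta|Z\cap I|/2}\mid\ell\big]\le e^{-\varepsilon\beta|I|/4}.$$
The intervals defining $n_u$ and $m_v$ have lengths at least $(x+1-u)-Q_{u-1}$ and $(v-x)-(v-\ell_v)-Q_x$. By (10) and Cauchy–Schwarz,
$$\mathbb E\Lambda\le C\sum_{j\ge1}e^{-\varepsilon\beta j/8}\le C_\varepsilon/\beta .$$
Jensen's inequality now gives $\mathbb E\log M\le C_\varepsilon/\beta$. By the definition of $M$, every free pair satisfies
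$$\eta A(X)\le\beta^{-1}\log M+\Delta(X,Y).\tag{12}$$

**(iii) Proof of (11).** Suppose that $|S\cap Z|\ge|[x]\cap Z|$. Then $S\cap Z\cap(N_x,p]$ has at least $j=(|T\cap Z|-Q_x)_+$ elements. Let $Y$ consist of the first $j$ of them.

Every pair in $\Pi(T,Y)$ goes from outside $S$ into $S\cap Z$. For the third family this holds because $u<v$ and $Y$ is an initial segment of $S\cap Z\cap(N_x,p]$. Hence $(T,Y)$ is free.

Since $j\le|T|$ and $|T\cap Z|\le j+Q_x$, we have $\Delta(T,Y)\le|T|Q_x/2$. Combining (12) with $A(T)\ge|T|^2/2$ gives
$$|T|^2\le C_\varepsilon\big(\beta^{-1}\log M+Q_x^2\big).$$
If instead $|S\cap Z|<|[x]\cap Z|$, exchange the roles of $G$ and $G'$. This leaves $|T|$ unchanged, and gives the same bound with $M$ and $Q_x$ computed from $G'$. By symmetry and (10), $\mathbb E|T|^2\le C_\varepsilon/\beta^2$.

The pair $(T,\emptyset)$ is always free, and $\Delta(T,\emptyset)\le|T|^2/2$. Another application of (12) therefore proves (11).

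**(iv) Conclusion.** Let $r_v$ and $r_v'$ be the positions in the two lists of the node with original label $v$. Its contribution to $\sum_xA(T)$ is at least $(r_v'-r_v)_+^2/2$. By symmetry and (11),
$$\sum_v\mathbb E(r_v-r_v')^2\le C_\varepsilon p/\beta^2 .$$
Each $r_v$ is uniform on $[p]$, and the marks of the two lists are independent. Hence
$$\operatorname{Cov}(r_v,r_v')\le(1-1/\tau_q)\operatorname{Var}\big(\mathbb E[r_v\mid G]\big)\le(1-1/\tau_q)\frac{p^2-1}{12}.$$
The preceding sum is therefore at least $p(p^2-1)/(6\tau_q)$. As $\beta p=\kappa/4$, we conclude that $\tau_q\ge\kappa^2/C_\varepsilon$. ■
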